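# Singular Values and Vectors of a Low-rank Matrix in Gaussian Noise: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the limit theorem behind the matrix reconstruction method of Shabalin and Nobel, which describes how additive Gaussian noise moves the singular values and singular vectors of a matrix of fixed rank. First we rotate the noise into band form without moving the signal. Then we show that, up to an error of vanishing norm, the observed matrix splits into non-random tridiagonal blocks, one for each singular value of the signal. A single pair of geometric sequences gives the limiting singular values, the phase transition, and the left and right overlaps with their signs. No resolvents or earlier results on spiked models or extreme eigenvalues are used. The Marčenko–Pastur law enters only to identify the distribution of the remaining singular values.

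## 1 Introduction

Many data sets are stored as a large matrix whose informative part has small rank and whose entries are measured with error. A standard model for such data is

$$
Y=A+\frac1{\sqrt n}\,W, \tag{1}
$$

where $A$ is an unknown $m\times n$ matrix of rank $r$, and $W$ is *standard Gaussian*, meaning that its entries are independent $N(0,1)$ variables. A reconstruction scheme $g$ estimates $A$ by $g(Y)$ and incurs the loss $\|g(Y)-A\|_F^2$.

Shabalin and Nobel (2013) proposed a scheme that shrinks the singular values of $Y$. It rests on their main result, Propositions 9 and 10 of the arXiv version, which gives the limits of the singular values of $Y$ and of the inner products between the singular vectors of $Y$ and $A$ as $m/n\to c>0$. They derive it from limit theorems for spiked covariance matrices. Here we prove it directly, for every rank and aspect ratio, including the critical case.

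### 1.1 Two Geometric Sequences

For $\theta>0$ put $q=\sqrt c/\theta^2$. Consider the following infinite matrix and sequences, indexed from $0$:

$$
J(\theta)=\begin{pmatrix}\theta&1&&\\ \sqrt c&0&1&\\ &\sqrt c&0&\ddots\\ &&\ddots&\ddots\end{pmatrix},
\qquad
\begin{aligned}
x(\theta)&=\Big(1,\ \tfrac{\sqrt c}{\theta},\ q,\ \tfrac{\sqrt c}{\theta}q,\ q^2,\ \dots\Big),\\[4pt]
y(\theta)&=\Big(1,\ \tfrac1\theta,\ q,\ \tfrac1\theta q,\ q^2,\ \dots\Big).
\end{aligned} \tag{2}
$$

In both sequences, advancing two places multiplies the entry by $q$. A short calculation, given in Section A.2, shows that

$$
Jy=(\theta+1/\theta)\,x,\qquad J'x=(\theta+c/\theta)\,y. \tag{3}
$$

The sequences are square summable exactly when $q<1$, that is, when $\theta>c^{1/4}$. In that case

$$
\frac1{\|x\|^2}=\frac{1-c/\theta^4}{1+c/\theta^2},\qquad
\frac1{\|y\|^2}=\frac{1-c/\theta^4}{1+1/\theta^2}, \tag{4}
$$

and the normalized sequences are singular vectors of $J$ with singular value

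$$
\rho(\theta)=\sqrt{(\theta+1/\theta)(\theta+c/\theta)} .
$$

These are the threshold and the three limits found by Shabalin and Nobel. Our proof consists of showing that each singular value $\theta$ of $A$ produces an approximate copy of $J(\theta)$ inside $Y$.

### 1.2 Outline

Section 2 treats the finite sample consequences of orthogonal invariance, including the band form. Section 3 discusses earlier proofs and states the limit theorem as Propositions 3 and 4. Section 4 recovers the reconstruction method. The limit theorem is proved in the Appendix.

## 2 Orthogonal Invariance

We write $\lambda_j(M)$ for the $j$-th largest singular value of $M$, taken to be zero when $j$ exceeds the rank, and $u_j(M),v_j(M)$ for corresponding unit singular vectors. The Euclidean and operator norms are both denoted by $\|\cdot\|$.

A scheme is *orthogonally invariant* if $g(UYV')=Ug(Y)V'$ for all orthogonal $U,V$. The following result explains why singular values and vectors govern the reconstruction problem. Its statement and proof are condensed from Theorems 4 and 6 of Shabalin and Nobel. It is not used in the proof of the limit theorem.

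**Theorem 1.** *Let $A$ and $W$ be independent, with laws unchanged by left and right orthogonal multiplication. For each measurable scheme $g$, some orthogonally invariant scheme has expected loss at most that of $g$. Every orthogonally invariant scheme has the form $\sum_j c_j\,u_j(Y)v_j(Y)'$, where the $c_j$ are functions of the singular values of $Y$.*

*Proof.* For $\gamma=(U,V)$ write $\gamma M=UMV'$. Let $\tilde g(Y)=\int\gamma^{-1}g(\gamma Y)\,d\gamma$, where $d\gamma$ is Haar probability measure, and let $\tilde g=0$ on the invariant set where the integral does not converge absolutely. Then $\tilde g$ is invariant. As $(\gamma A,\gamma Y)$ has the law of $(A,Y)$,

$$
\mathbb E\int\|\gamma^{-1}g(\gamma Y)-A\|_F^2\,d\gamma=\mathbb E\|g(Y)-A\|_F^2 .
$$

We may assume this is finite. The integral defining $\tilde g$ then converges almost surely, and Jensen's inequality gives the first claim.

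Now let $g$ be invariant and $D$ diagonal. Changing the signs of row $k$ and column $k$, whichever exist, fixes $D$ and therefore fixes $g(D)$. Hence $g(D)$ is diagonal, and $g(UDV')=Ug(D)V'$ has the stated form. ∎

Invariance also lets us simplify the noise while holding $r$ directions fixed on each side. Let $\chi_d$ denote the length of a standard Gaussian vector in $\mathbb R^d$.

**Proposition 2.** *Let $W$ be an $m\times n$ standard Gaussian matrix and let $r\ge1$. There are random orthogonal matrices $U,V$, fixing the coordinate vectors $e_i$ with $i\le r$, such that the entries of $H=U'WV$ have the distributions*

$$
H_{ik}\sim\begin{cases}
N(0,1)&\text{if } |i-k|<r,\\
\chi_{n-k+1}&\text{if } k=i+r,\\
\chi_{m-i+1}&\text{if } i=k+r,\\
0&\text{if } |i-k|>r.
\end{cases}
$$

*Proof.* We use induction on $\min(m,n)$. Transform columns $r+1,\dots,n$ by an orthogonal matrix, depending only on the first row, so that $(W_{1,r+1},\dots,W_{1n})$ becomes its length followed by zeros. Transform rows $r+1,\dots,m$ in the same way, using the first column. Omit either step if its range is empty. The first row and column now have the required form.

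The submatrix that remains after deleting the first row and column has been multiplied by orthogonal matrices independent of it, so it is still standard Gaussian. If it is nonempty, apply the induction hypothesis to it. This transforms only rows and columns with original index at least $r+2$. The first column and first row vanish at those indices, so they are preserved. The degrees of freedom agree with the statement because $(n-1)-(k-1)+1=n-k+1$, and likewise for $m$. ∎

## 3 Asymptotic Reconstruction and Random Matrix Theory

The phase transition for spiked matrices goes back to Baik, Ben Arous and Péché (2005). Shabalin and Nobel couple (1) to a spiked covariance model. They then transfer the theorems of Baik and Silverstein (2006), Paul (2007), Nadler (2008) and Lee, Zou and Wright (2010) by means of the Mirsky and Wedin inequalities.

The standard direct proof is that of Benaych-Georges and Nadakuditi (2012). It takes the limiting spectrum and norm of the noise as inputs, proves uniform concentration of resolvent quadratic forms, follows the zeros of a $2r\times2r$ determinant, and evaluates an integral transform and its derivative. For related models, Noiry (2021) works with spectral measures and limits of resolvents, and Peng (2012) combines Gaussian comparison with approximate eigenvectors built from resolvents. The proof below needs none of these ingredients. It does rely on the noise being Gaussian, as in (1), whereas resolvent methods apply more widely.

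The work closest to ours uses sparse matrix models. Trotter (1984) reduced Gaussian matrices to tridiagonal form and replaced the $\chi$ entries by constants. Silverstein (1985) used the bidiagonal form to bound extreme eigenvalues; see also Dumitriu and Edelman (2002). Bloemendal and Virág (2013, 2016) observed that such reductions can preserve a spike, and introduced band forms to study fluctuations under rank $r$ perturbations. Holcomb and Virág (2019) give a short tridiagonal proof of the phase transition for a symmetric Gaussian matrix with one spike. The overall strategy here comes from these papers.

Proposition 2 is a nonsymmetric analogue of the symmetric band form of Bloemendal and Virág. For $r=1$ the underlying algorithm is that of Saunders, Simon and Yip (1988). Unlike the usual bidiagonal and lower band forms of a data matrix, it preserves both the left and the right singular vectors of the signal. Our contribution is to apply this reduction to (1), split the result into residue classes modulo $r$, and solve each class with the pair (2).

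### 3.1 The Asymptotic Model

Let $n\to\infty$ with $m/n\to c\in(0,\infty)$. The signal $A$ is non-random. Its rank $r\ge 1$ and its nonzero singular values $\theta_j=\lambda_j(A)$ do not depend on $n$. Almost sure limits below hold however the matrices for different $n$ are coupled, and in particular imply limits in probability.

**Proposition 3.** *Let $\theta_1\ge\dots\ge\theta_r>0$. For $1\le j\le r$, almost surely,*

$$
\lambda_j(Y)\longrightarrow\rho_j:=
\begin{cases}
\big(1+\theta_j^2+c+c/\theta_j^2\big)^{1/2}&\text{if }\theta_j>c^{1/4},\\
1+\sqrt c&\text{if }\theta_j\le c^{1/4},
\end{cases}
$$

*and $\limsup\lambda_{r+1}(Y)\le1+\sqrt c$. The empirical distribution of $\lambda_{r+1}(Y),\dots,\lambda_{\min(m,n)}(Y)$ converges weakly, in probability, to the law with density*

$$
f(s)=\frac{\sqrt{4c-(s^2-1-c)^2}}{\pi\min(c,1)\,s},\qquad |1-\sqrt c|<s<1+\sqrt c. \tag{5}
$$

**Proposition 4.** *Suppose that $\theta_j>c^{1/4}$ and that $\theta_k\ne\theta_j$ for $k\ne j$. Then, almost surely,*

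$$
\langle u_j(Y),u_j(A)\rangle^2\to\frac{1-c/\theta_j^4}{1+c/\theta_j^2},\qquad
\langle v_j(Y),v_j(A)\rangle^2\to\frac{1-c/\theta_j^4}{1+1/\theta_j^2},
$$

*and the two inner products eventually have the same sign. For $k\le r$ with $k\neq j$, both $\langle u_j(Y),u_k(A)\rangle$ and $\langle v_j(Y),v_k(A)\rangle$ tend to zero almost surely.*

These statements contain Propositions 9 and 10 of Shabalin and Nobel.

## 4 The Reconstruction Method

The matrices $u_j(Y)v_j(Y)'$ are orthonormal. Among estimates $\sum_jc_j\,u_j(Y)v_j(Y)'$, the loss is therefore minimized by the oracle coefficients $c_j^o=u_j(Y)'A\,v_j(Y)$. Above the threshold these coefficients can be estimated from $Y$ alone.

**Corollary 5.** *Let $\eta(s)=s^{-1}\sqrt{(s^2-1-c)^2-4c}$ for $s>1+\sqrt c$, and $\eta(s)=0$ otherwise. For $j$ as in Proposition 4, $c_j^o-\eta(\lambda_j(Y))\to0$ almost surely.*

*Proof.* By Proposition 4, including its assertion about signs,

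$$
c_j^o=\sum_{k=1}^r\theta_k\langle u_j(Y),u_k(A)\rangle\langle v_j(Y),v_k(A)\rangle
\longrightarrow\frac{\theta_j^2-c/\theta_j^2}{\rho_j}=\eta(\rho_j).
$$

Now use Proposition 3 and the continuity of $\eta$. ∎

The scheme with coefficients $\eta(\lambda_j(Y))$ is the RMT method of Shabalin and Nobel for unit noise variance, in the closed form given by Gavish and Donoho (2017).

## Appendix: Proof of the Limit Theorem

We use Weyl's inequalities for matrices of equal size:

$$
|\lambda_i(M)-\lambda_i(N)|\le\|M-N\|,\qquad
\lambda_{i+s}(M)\le\lambda_i(N)\ \text{ if }\operatorname{rank}(M-N)\le s. \tag{6}
$$

We also use the fact that the norm of a matrix supported on a single diagonal is its largest entry in absolute value.

### A.1 The Tridiagonal Model

Non-random orthogonal changes of basis preserve the law of $W$, so we may assume that $A=\sum_{j\le r}\theta_je_je_j'$. With $U,V,H$ from Proposition 2, we have $U'AV=A$, and hence

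$$
\tilde Y:=U'YV=A+n^{-1/2}H .
$$

Let $B$ be the non-random $m\times n$ matrix with entries

$$
B_{jj}=\theta_j\ \ (j\le r),\qquad
B_{k-r,k}=\sqrt{\frac{n-k+1}{n}},\qquad
B_{i,i-r}=\sqrt{c\,\frac{m-i+1}{m}}
$$

wherever these positions exist, and with zeros elsewhere.

**Lemma 6.** *Almost surely, $\|\tilde Y-B\|\to0$.*

*Proof.* The difference is supported on $2r+1$ diagonals, so it suffices to show that its entries tend to zero uniformly. Up to a non-random error of at most $|\sqrt{m/n}-\sqrt c|$, each entry on these diagonals is $n^{-1/2}\xi$, where $\xi$ is distributed as $N(0,1)$ or as $\chi_d-\sqrt d$ for some $d\ge1$.

The variable $\chi_d^2-d$ is a sum of $d$ independent copies of the centered variable $\chi_1^2-1$. In the expansion of its sixth power, only the $O(d^3)$ terms in which no index occurs exactly once can have nonzero mean. Since $|\chi_d-\sqrt d|\le|\chi_d^2-d|/\sqrt d$, the moments $\mathbb E\xi^6$ are uniformly bounded. There are $O(n)$ entries, so Markov's inequality and a union bound give

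$$
\mathbb P\big(\max|\xi|>\varepsilon\sqrt n\big)=O(n^{-2})\qquad\text{for each }\varepsilon>0 .
$$

The Borel–Cantelli lemma completes the proof. ∎

From here on we work on the event that $\|\tilde Y-B\|\to0$.

Observe that $B_{ik}=0$ unless $i\equiv k\pmod r$. Thus $B$ is a direct sum of blocks $T_1,\dots,T_r$, where $T_j$ occupies the rows and columns $j,j+r,j+2r,\dots$. Index each block from $0$ and pad it with zeros to make an infinite matrix. By the definition of $B$,

$$
0\le T_j\le J(\theta_j)\quad\text{and}\quad T_j\to J(\theta_j),\qquad\text{both entrywise.} \tag{7}
$$

### A.2 Proof of Proposition 3

We first verify (3). For $k\ge1$,

$$
(Jy)_k=\sqrt c\,y_{k-1}+y_{k+1},\qquad (J'x)_k=x_{k-1}+\sqrt c\,x_{k+1}.
$$

For $k\ge1$, each equation in (3) at coordinate $k+2$ is therefore $q$ times the same equation at coordinate $k$. So only coordinates $0,1,2$ need checking. As $\sqrt c=\theta^2q$, these are

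$$
\begin{aligned}
Jy:&\quad\Big(\theta+\tfrac1\theta,\ \ \sqrt c+q,\ \ \tfrac{\sqrt c+q}{\theta}\Big)=\Big(\theta+\tfrac1\theta\Big)\Big(1,\ \tfrac{\sqrt c}\theta,\ q\Big),\\
J'x:&\quad\Big(\theta+\tfrac c\theta,\ \ 1+\sqrt c\,q,\ \ \tfrac{\sqrt c}{\theta}(1+\sqrt c\,q)\Big)=\Big(\theta+\tfrac c\theta\Big)\Big(1,\ \tfrac1\theta,\ q\Big).
\end{aligned}
$$

Next, $\rho(\theta)^2=(1+\sqrt c)^2+(\theta-\sqrt c/\theta)^2$. Thus $\rho$ increases strictly on $[c^{1/4},\infty)$, starting from $1+\sqrt c$, and $\rho_j=\rho(\max(\theta_j,c^{1/4}))$.

**Lemma 7.** *For each $j\le r$ the following hold.*

*(a) $\lambda_1(T_j)\le\rho_j$ and $\lambda_2(T_j)\le1+\sqrt c$.*

*(b) If $\theta_j>c^{1/4}$, let $\hat x,\hat y$ be $x(\theta_j),y(\theta_j)$ divided by their norms. Then $\|T_j\hat y-\rho_j\hat x\|\to0$ and $\|T_j'\hat x-\rho_j\hat y\|\to0$.*

*(c) $\lambda_1(T_j)\to\rho_j$.*

*Proof.* Write $T=T_j$.

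(a) The first bound is an instance of Schur's test. Put $t=\max(\theta_j,c^{1/4})$ and $y=y(t)$, whose entries are positive. Since $0\le T\le J(t)$, equation (3) gives $T'Ty\le\rho_j^2\,y$ entrywise. A top eigenvector $w$ of $T'T$ has finite support. Scale it so that $|w_k|\le y_k$ for all $k$ and $w_l=y_l$ for some $l$. Then

$$
\lambda_1(T)^2\,y_l=(T'Tw)_l\le(T'Ty)_l\le\rho_j^2\,y_l .
$$

For the second bound, set the corner entry of $T$ to zero. This change has rank one and leaves two diagonals, of norms at most $1$ and $\sqrt c$. Apply (6).

(b) By (3) and (4), $J(\theta_j)\hat y=\rho_j\hat x$. By (7), each coordinate of $T\hat y$ lies between $0$ and the corresponding coordinate of $\rho_j\hat x$, and converges to the latter. Since $\hat x$ is square summable, dominated convergence gives the first limit. The second follows in the same way from $J(\theta_j)'\hat x=\rho_j\hat y$.

(c) By (a), only a lower bound is needed. If $\theta_j>c^{1/4}$, then $\lambda_1(T)\ge\|T\hat y\|\to\rho_j$ by (b). Otherwise let $z$ consist of $L$ ones followed by zeros. By (7),

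$$
\lambda_1(T)\ge\frac{\langle z,Tz\rangle}{L}\longrightarrow\frac{\theta_j+(L-1)(1+\sqrt c)}{L}.
$$

Letting $L\to\infty$ gives $\liminf\lambda_1(T)\ge1+\sqrt c=\rho_j$. ∎

For the last sentence of Proposition 3 only, we need the classical law for pure noise.

**Theorem A** (Marčenko and Pastur, 1967). *If $W$ is standard Gaussian and $m/n\to c\in(0,\infty)$, then the empirical distribution of the $\min(m,n)$ singular values of $n^{-1/2}W$ converges weakly, in probability, to the law with density (5).*

*Proof of Proposition 3.* The nonzero singular values of $B$ are those of its blocks taken together, and $\rho_1\ge\dots\ge\rho_r\ge1+\sqrt c$. By Lemma 7(a), at most $j-1$ of them exceed $\rho_j$, and at most $r$ exceed $1+\sqrt c$. Hence

$$
\min_{i\le j}\lambda_1(T_i)\le\lambda_j(B)\le\rho_j\quad(j\le r),\qquad \lambda_{r+1}(B)\le1+\sqrt c .
$$

Lemma 7(c) now gives $\lambda_j(B)\to\rho_j$. By (6) and Lemma 6, $\lambda_i(Y)-\lambda_i(B)\to0$ for every $i$. This proves the assertions about $\lambda_1(Y),\dots,\lambda_{r+1}(Y)$.

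Finally, $Y-n^{-1/2}W$ has rank $r$. By (6), the numbers of singular values of $Y$ and of $n^{-1/2}W$ above any level differ by at most $r$. Discarding the top $r$ singular values of $Y$ changes its count by at most $r$ more. The two empirical distribution functions thus differ uniformly by $O(1/n)$, and Theorem A applies. ∎

### A.3 Proof of Proposition 4

Take $\hat x,\hat y$ from Lemma 7(b). Form $a\in\mathbb R^m$ and $b\in\mathbb R^n$ by placing the entries of $\hat x$ and $\hat y$, respectively, in positions $j,j+r,j+2r,\dots$ as far as they fit, with zeros elsewhere. Then $\|a\|,\|b\|\to1$. Writing $o(1)$ for a vector whose norm tends to zero, Lemmas 6 and 7(b) give

$$
\tilde Yb=\rho_ja+o(1),\qquad \tilde Y'a=\rho_jb+o(1).
$$

Since $\|\tilde Y\|$ is bounded, $(\tilde Y'\tilde Y-\rho_j^2I)\,b=o(1)$.

The hypotheses imply that $\rho_j>1+\sqrt c$ and that $\rho_k\ne\rho_j$ for $k\neq j$. By Proposition 3, there is $\delta>0$ such that, for large $n$, all eigenvalues of $\tilde Y'\tilde Y$ except the $j$-th are at distance at least $\delta$ from $\rho_j^2$. Expanding $b$ in an eigenbasis shows that its component orthogonal to $v_j(\tilde Y)$ has norm at most

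$$
\delta^{-1}\big\|(\tilde Y'\tilde Y-\rho_j^2I)\,b\big\|\longrightarrow0 .
$$

With a suitable choice of the common sign of the $j$-th singular pair, it follows that

$$
v_j(\tilde Y)=b+o(1),\qquad u_j(\tilde Y)=\frac{\tilde Y\,v_j(\tilde Y)}{\lambda_j(\tilde Y)}=a+o(1).
$$

Now $u_j(Y)=Uu_j(\tilde Y)$ and $v_j(Y)=Vv_j(\tilde Y)$, and both $U$ and $V$ fix $e_1,\dots,e_r$. For $k\le r$, the inner products $\langle u_j(Y),u_k(A)\rangle$ and $\langle v_j(Y),v_k(A)\rangle$ are therefore the $k$-th coordinates of $u_j(\tilde Y)$ and $v_j(\tilde Y)$, and they converge to $a_k$ and $b_k$.

These limits are zero when $k\ne j$. When $k=j$ they are the positive numbers $1/\|x(\theta_j)\|$ and $1/\|y(\theta_j)\|$, whose squares are given by (4). ∎

## References

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

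Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* 97.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111. arXiv:1103.2221.

Bloemendal, A. and Virág, B. (2013). Limits of spiked random matrices I. *Probab. Theory Related Fields* 156. arXiv:1011.1877.

Bloemendal, A. and Virág, B. (2016). Limits of spiked random matrices II. *Ann. Probab.* 44. arXiv:1109.3704.

Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.* 43.

Gavish, M. and Donoho, D. L. (2017). Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory* 63.

Holcomb, D. and Virág, B. (2019). A short introduction to operator limits of random matrices. In *Random Matrices*, IAS/Park City Math. Ser. 26.

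Lee, S., Zou, F. and Wright, F. A. (2010). Convergence and prediction of principal component scores in high-dimensional settings. *Ann. Statist.* 38.

Marčenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* 1.

Nadler, B. (2008). Finite sample approximation results for principal component analysis: a matrix perturbation approach. *Ann. Statist.* 36.

Noiry, N. (2021). Spectral measures of spiked random matrices. *J. Theoret. Probab.* 34. arXiv:1903.11731.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.

Peng, M. (2012). Eigenvalues of deformed random matrices. arXiv:1205.0572.

Saunders, M. A., Simon, H. D. and Yip, E. L. (1988). Two conjugate-gradient-type methods for unsymmetric linear equations. *SIAM J. Numer. Anal.* 25.

Shabalin, A. A. and Nobel, A. B. (2013). Reconstruction of a low-rank matrix in the presence of Gaussian noise. *J. Multivariate Anal.* 118. arXiv:1007.4148 (2010).

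Silverstein, J. W. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.* 13.

Trotter, H. F. (1984). Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegö. *Adv. Math.* 54.
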